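# On the Limits of Scalarization for Set-Valued Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konnov proved that weak and strong solutions of a vector variational inequality coincide if the ordering cone is the orthant and the cost sets are products of convex weakly\* compact sets. We determine what remains true for an arbitrary proper cone in $R^m$, when the cost sets are still convex, weakly\* compact and constrained criterion by criterion. The least number of operators that always suffices to certify a weak solution in a Banach space $X$ is $\min\{\dim X,\nu\}$, where $\nu$ is the largest number of extreme rays of an indecomposable summand of the dual cone. Thus, for $\dim X\geqslant2$, the equivalence holds exactly for simplicial cones. We also bound from both sides the worst error in Konnov's gap function when only $k$ operators are used. For the Lorentz cone with $m\geqslant3$ and an infinite-dimensional Hilbert space, its exact order is $k^{-\max\{2/(m-2),\,1/2\}}$. We give applications to the complexity of verifying solutions and to network equilibria.

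**Mathematics Subject Classifications (2020).** 49J40, 52A27, 90C29, 90C60.

**Key words:** Gap functions, indecomposable cones, lower bounds, scalarization, vector variational inequalities.

## 1. Introduction

A vector variational inequality with a set-valued cost mapping has two standard concepts of solution. For a strong solution, one operator from the cost set must work against all feasible points. For a weak solution, the operator may depend on the point. Existence results and gap functions for these problems can be found, e.g., in [11, 19, 20]. Konnov [9] reduced both concepts to one scalar variational inequality without parameters, and so proved their equivalence and obtained a scalar gap function. His argument uses the componentwise order and cost sets that are products over the criteria. The product condition has a natural meaning for every ordering cone, so one may ask how far the result extends.

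We show that the equivalence fails, already in the plane, for every proper cone that is not simplicial. To measure the failure, we allow $k$ operators and find the exact value of $k$ that restores the equivalence. For non-polyhedral cones in infinite-dimensional spaces no finite value does. In a class of spaces that includes $\ell_p$, we then bound the error in the gap function from both sides for every proper cone, and find its exact order for the Lorentz and semidefinite cones. Finally, for each fixed rational polyhedral cone, we show that verifying a solution is NP-hard for every $k$ at which the equivalence can fail.

Preparing $k$ responses in advance is the idea of finite adaptability in robust optimization [2]. Upper bounds in terms of the dimension, and approximation estimates, are known there; see [6, 10]. They do not involve an ordering cone. Our upper bounds rest on classical arguments, including Fenchel's refinement of Carathéodory's theorem and Maurey's sampling method [16]. The main contribution is the lower bounds, whose examples must respect the product condition.

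## 2. Weak and Strong Solutions

Let $X\neq\{0\}$ be a real Banach space with dual $X'$, and let $K\subseteq X$ be nonempty, closed and convex. Let $C\subset R^m$ be a proper cone, that is, closed, convex, pointed and solid, and let $C^*$ be its dual cone. Fix $y^0\in\operatorname{int}C$ and set

$$B=\{\lambda\in C^*\mid\langle\lambda,y^0\rangle=1\}.$$

Let $E$ be the set of extreme points of $B$. These points play the role of the criteria. We have $B=\operatorname{conv}E$, and $z\notin-\operatorname{int}C$ if and only if $\max_{\lambda\in B}\langle\lambda,z\rangle\geqslant0$. We write $\Pi_N$ for the standard simplex in $R^N$, $e_i$ for the unit vectors, $\mathbf1$ for the vector of ones, and $|\cdot|$ for the Euclidean norm.

For $t\in L(X,R^m)$, define $t[\lambda]\in X'$ by $\langle t[\lambda],x\rangle=\langle\lambda,tx\rangle$. An affine mapping on $B$ has a unique linear extension to $R^m$. Hence operators correspond exactly to affine mappings $B\to X'$, and we shall define them in this way. We give $L(X,R^m)=(X')^m$ the weak\* topology.

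For a set $S$ of operators, put $S[\lambda]=\{t[\lambda]\mid t\in S\}$ and

$$S^\square=\{t\mid t[\lambda]\in S[\lambda]\quad\forall\lambda\in E\}.$$

We call $S$ *rectangular* if it is nonempty, convex and weakly\* compact and $S=S^\square$. The last condition says that $S$ is defined by separate constraints on the individual criteria. For $C=R^m_+$, the rectangular sets are precisely the products used in [9, Theorem 1].

We shall use two simple facts, both consequences of $B=\operatorname{conv}E$. First, if $S$ is nonempty, convex and weakly\* compact, then $S^\square$ is rectangular. Second, if $S\subset L(R^N,R^m)$ is rectangular and $J:R^N\to X'$ is affine and injective, then the operators $\lambda\mapsto J(t[\lambda])$, $t\in S$, form a rectangular set.

Unless stated otherwise, the mapping $T:K\to2^{L(X,R^m)}$ has rectangular values. A point $x\in K$ is a *weak solution* of the vector variational inequality if

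$$\forall y\in K\quad\exists t\in T(x):\quad t(y-x)\notin-\operatorname{int}C.\tag{1}$$

For a positive integer $k$, we call $x$ a *$k$-solution* if

$$\exists t_1,\dots,t_k\in T(x)\quad\forall y\in K\quad\exists j:\quad t_j(y-x)\notin-\operatorname{int}C.\tag{2}$$

Denote the solution sets by $K^w$ and $K^k$. Then $K^1\subseteq K^2\subseteq\dots\subseteq K^w$, and $K^1$ is the set of strong solutions.

To scalarize these problems, set

$$F_k(x)=\Big\{\sum_{j=1}^kp_jt_j[\mu_j]\ \Big|\ p\in\Pi_k,\ t_j\in T(x),\ \mu_j\in B\Big\},$$

and let $F(x)$ be the weakly\* closed convex hull of $F_1(x)$. All these sets are weakly\* compact. Put

$$\sigma_x(f)=\sup_{y\in K}\langle f,x-y\rangle,\qquad\varphi(x)=\min_{f\in F(x)}\sigma_x(f),\qquad\varphi_k(x)=\min_{f\in F_k(x)}\sigma_x(f).$$

The minima exist in $[0,\infty]$ by lower semicontinuity. For $C=R^m_+$ and $y^0=\mathbf1$, the mapping $F$ and the gap function $\varphi$ are those of [9]. The next lemma follows the minimax argument of that paper.

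**LEMMA 1.** *A point $x\in K$ belongs to $K^w$ if and only if $\varphi(x)=0$. It belongs to $K^k$ if and only if $\varphi_k(x)=0$.*

*Proof.* For a nonempty convex weakly\* compact set $A\subset X'$, Kneser's minimax theorem [8] gives

$$\min_{f\in A}\sigma_x(f)=\sup_{y\in K}\min_{f\in A}\langle f,x-y\rangle.$$

For $A=F(x)$, the inner minimum on the right is attained on $F_1(x)$. So the right side vanishes exactly when (1) holds. For $A=\operatorname{conv}\bigcup_{j\leqslant k}t_j[B]$, it vanishes exactly when $t_1,\dots,t_k$ satisfy (2). The union of the latter sets is $F_k(x)$. □

We now define the invariant of $C$ that governs the problem. A *circuit* is a minimal linearly dependent subset of $E$. Two points of $E$ are called equivalent if they are equal or lie in a common circuit. This is an equivalence relation; see [15, Section 4.1], and note that transitivity involves only finitely many points.

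Every linear relation among points of $E$ is a combination of relations supported on circuits. Hence the spans of the equivalence classes form a direct sum equal to $R^m$. In particular, there are only $r\leqslant m$ classes $E_1,\dots,E_r$. They generate the indecomposable direct summands of $C^*$. Set

$$B_l=\operatorname{conv}E_l,\qquad\nu(C)=\max_l\operatorname{card}E_l.$$

Then $\nu(C)=1$ exactly when $C$ is simplicial, that is, linearly isomorphic to $R^m_+$. Also, $\nu(C)=\infty$ exactly when $C$ is not polyhedral.

Given operators $t_1,\dots,t_r$, there is a unique operator that agrees with $t_l$ on $B_l$ for every $l$. We say that it is obtained by *gluing*. Rectangular sets are closed under gluing. The next lemma will prevent any similar operation within one class.

**LEMMA 2.** *Let $\lambda_1,\dots,\lambda_N$, $N\geqslant2$, be distinct points of one class. For each $i$ there is a linear function $g_i$ on $R^m$ such that:*

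(i) *$g_i(\lambda_i)=1$ and $g_i(\lambda_j)\neq0$ for all $j$;*

(ii) *if $h$ is linear, $g_ih\geqslant0$ on $E$ and $h(\lambda_i)=0$, then $h(\lambda_j)=0$ for all $j$.*

*Proof.* For each $j\neq i$, choose a circuit containing $\lambda_i$ and $\lambda_j$. Let $Z$ be the union of these circuits with $\lambda_i$ removed. Then $\lambda_i\in V=\operatorname{span}Z$. For $\theta\in R^Z$, define $A_\theta:V\to V$ by $A_\theta\xi=\sum_{\mu\in Z}\theta_\mu\langle\mu,\xi\rangle\mu$. Whenever $A_\theta$ is invertible, the function $g(\lambda)=\langle A_\theta^{-1}\lambda_i,\lambda\rangle$ satisfies

$$\lambda_i=\sum_{\mu\in Z}\theta_\mu g(\mu)\mu.\tag{3}$$

Fix $\mu\in Z$ and a chosen circuit $\Gamma$ containing it. Extend $\Gamma\setminus\{\lambda_i\}$ to a basis $Z_0\subseteq Z$ of $V$, and let $\theta$ be the indicator vector of $Z_0$. Then $A_\theta$ is invertible. By (3), $g(\mu)$ is the coefficient of $\mu$ in the expansion of $\lambda_i$ in this basis, which is nonzero because $\Gamma$ is a circuit.

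Thus each $g(\mu)$ is a nonzero rational function of $\theta$. We can therefore choose $\theta$ with positive entries such that $g(\mu)\neq0$ for all $\mu\in Z$. By (3), $g(\lambda_i)=\sum\theta_\mu g(\mu)^2>0$. Put $g_i=g/g(\lambda_i)$, so that (i) holds. For $h$ as in (ii), relation (3) gives $0=\sum\theta_\mu g(\mu)h(\mu)$. All terms are nonnegative, so $h$ vanishes on $Z$. □

**THEOREM 1.**

(i) *If $k\geqslant\min\{\dim X,\nu(C)\}$, then $F_k=F$ and $K^k=K^w$ for every $T$ with rectangular values.*

(ii) *If $k<\min\{\dim X,\nu(C)\}$ and $\operatorname{int}K\neq\emptyset$, then there is a constant mapping $T$ with a rectangular value such that*

$$\operatorname{int}K\subseteq K^{k+1},\qquad K^k\cap\operatorname{int}K=\emptyset.$$

*Proof.* (i) Suppose that $k\geqslant n=\dim X$. By the Fenchel–Bunt theorem [7, Section A.1.3], each point in the convex hull of a connected subset of $R^n$ is a convex combination of $n$ of its points. Since $F_1(x)$ is compact and connected, $F_k(x)=F(x)$.

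Suppose that $k\geqslant\nu(C)$. Then $E$ is finite, and each $f\in F(x)$ is a convex combination $\sum_{\lambda\in E}p_\lambda t_\lambda[\lambda]$ with $t_\lambda\in T(x)$. Split $E$ into at most $k$ groups, each containing at most one point from each class. For each group, gluing gives one operator $t\in T(x)$ with $t[\lambda]=t_\lambda[\lambda]$ throughout the group. Hence $f\in F_k(x)$. In both cases Lemma 1 gives $K^k=K^w$.

(ii) Put $N=k+1$. Some class contains $N$ exposed points $\lambda_1,\dots,\lambda_N$ of $B$. This is clear if $E$ is finite. Otherwise there are infinitely many exposed points, since they are dense in $E$ [17, Theorem 18.6], and there are only finitely many classes. Choose affine functions $s_i\geqslant0$ on $B$ such that $s_i$ vanishes exactly at $\lambda_i$.

With $g_i$ from Lemma 2, define affine mappings $B\to R^{N-1}\times R$ by

$$t_i[\lambda]=\big(g_i(\lambda)e_i-\tfrac1N\mathbf1,\ s_i(\lambda)\big)\quad(i<N),\qquad t_N[\lambda]=\big(-\tfrac1N\mathbf1,\ s_N(\lambda)\big).\tag{4}$$

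Let $S=(\operatorname{conv}\{t_1,\dots,t_N\})^\square$. The points $t_i[\lambda_i]$ are affinely independent and have barycenter $0$. We show that $0$ cannot be obtained from fewer than $N$ operators of $S$.

For $t\in S$ and $\lambda\in E$, we have $t[\lambda]=\sum_ia_i(\lambda)t_i[\lambda]$ with $a(\lambda)\in\Pi_N$. The last coordinate of $t[\lambda]$ is nonnegative. If it vanishes, then $\lambda=\lambda_i$ and $t[\lambda_i]=t_i[\lambda_i]$ for some $i$. Say that $t$ *serves* $i$ if $t[\lambda_i]=t_i[\lambda_i]$.

No $t\in S$ serves two indices $i<j$. To see this, let $w(\lambda)-1/N$ be the $i$th coordinate of $t[\lambda]$ for $\lambda\in B$, and extend $w$ linearly. On $E$ we have $w=a_ig_i$, so $h=g_i-w$ satisfies

$$g_ih=(1-a_i)g_i^2\geqslant0\quad\text{on }E.$$

If $t$ serves $i$, then $h(\lambda_i)=0$, and Lemma 2 gives $w(\lambda_j)=g_i(\lambda_j)\neq0$. If $t$ served $j$, we would have $w(\lambda_j)=0$.

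Now let $0$ be a convex combination of values of several operators of $S$. We may take all the arguments in $E$. Each term of positive weight has last coordinate zero, so it equals some $t_i[\lambda_i]$ and its operator serves $i$. By affine independence, all $N$ indices occur. Hence at least $N$ operators are used.

Finally, transfer $S$ to $X$ by a linear injection $R^N\to X'$, and let $T$ be constantly equal to the resulting set. Then $0\in F_{k+1}(x)\setminus F_k(x)$. For $x\in\operatorname{int}K$, we have $\sigma_x(f)=0$ if and only if $f=0$. Lemma 1 completes the proof. □

**COROLLARY 1.** *Let $\dim X\geqslant2$. Weak and strong solutions coincide for all $K$ and all $T$ with rectangular values if and only if $C$ is simplicial.*

**EXAMPLE 1.** Let $K=X=R^2$, $C=\{y\in R^3\mid y_1\geqslant|y_2|+|y_3|\}$ and $B=\{(1,u,v)\mid|u|,|v|\leqslant1\}$. Let $T(x)$ consist of the operators

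$$t_az=(2z_2,\ z_1-az_2,\ -az_2),\qquad|a|\leqslant1.$$

Then $t_a[\lambda]=(u,\,2-a(u+v))$. This segment is rectangular, since an affine function equal to $2$ at $(u,v)=\pm(1,-1)$ has the form $2-a(u+v)$. The set $F_1(x)$ contains $(\pm1,0)$ but not $0$. So every point is a weak solution, and there is no strong solution.

**REMARK 1.** If the values of $T$ are only nonempty, convex and weakly\* compact, Theorem 1 holds with $\operatorname{card}E$ in place of $\nu(C)$. In (i), use groups of one point. In (ii), take any $N$ exposed points, replace $g_i$ by $1$ in (4), and use $S=\operatorname{conv}\{t_i\}$; only $t_i$ then serves $i$. Thus the product form in [9] cannot be omitted, even for $C=R^2_+$ and $X=R^2$.

## 3. Gap Functions

If $X$ is infinite-dimensional and $C$ is not polyhedral, no fixed $k$ recovers all weak solutions. We now ask how well $\varphi_k$ approximates $\varphi$. Define

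$$\Delta_k=\sup\big(\varphi_k(x)-\varphi(x)\big),$$

where the supremum is over all $K$, all $T$ with rectangular values and all $x\in K$, normalized by

$$\|y-x\|\leqslant1\quad(y\in K),\qquad\|t[\lambda]\|\leqslant1\quad(t\in T(x),\ \lambda\in B).$$

The cone will enter through the error of polytopal approximation

$$\delta_k=\min_{\mu_1,\dots,\mu_k\in B}\ \max_{\lambda\in B}\operatorname{dist}(\lambda,\operatorname{conv}\{\mu_1,\dots,\mu_k\}).$$

The space will enter through the following assumption.

**(A)** There are $q\in[1,2]$ and $\kappa>0$ with two properties. First, $X'$ has type $q$:

$$\mathbb E\Big\|\sum_j\varepsilon_jf_j\Big\|\leqslant\kappa\Big(\sum_j\|f_j\|^q\Big)^{1/q}$$

for all finite families $f_j\in X'$, where the $\varepsilon_j$ are independent uniform signs. Second, for each $n$ there is a linear mapping $J:R^n\to X'$ with $\|z\|_q\leqslant\|Jz\|\leqslant2\|z\|_q$.

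Put $\beta=1-1/q$. Assumption (A) holds with $\beta=1/2$ for infinite-dimensional Hilbert spaces, and with $\beta=0$ for $c_0$, $\ell_1$ and $\ell_\infty$. It holds with $\beta=1/\max\{p,2\}$ for $\ell_p$ and $L_p[0,1]$, $1<p<\infty$, by the standard type estimates and Dvoretzky's theorem; see e.g. [1].

In this section, $c,c_1,c_2,c_3$ are positive constants depending only on $X$, $C$ and $y^0$. The value of $c$ may change between occurrences.

We first need a way to control $S^\square$. It is based on an eigenvector argument familiar from the theory of indecomposable cones; cf. [12].

**LEMMA 3.** *Let $S=\{t_a\mid a\in\Pi_N\}\subset L(R^n,R^m)$, where $t_a$ is affine in $a$. Suppose that, for each $i$, a fixed block of $m$ coordinates of $t_a[\lambda]$ equals $a_i\lambda-v_i$ for all $a$ and all $\lambda\in B$, where $v_i$ is a fixed vector. Then $S^\square$ consists exactly of the operators obtained by gluing members of $S$.*

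*Proof.* Such operators clearly belong to $S^\square$. Conversely, let $t\in S^\square$ and write $t[\lambda]=t_{a(\lambda)}[\lambda]$ for $\lambda\in E$. Then $\lambda\mapsto a_i(\lambda)\lambda$ is the restriction of a linear mapping. If $\sum\gamma_\mu\mu=0$ is the relation on a circuit, it follows that $\sum\gamma_\mu a_i(\mu)\mu=0$. The relation on a circuit is unique up to a factor and has no zero coefficient. So $a_i$ is constant on every circuit, and hence on every class. □

**LEMMA 4.** *Let* (A) *hold. Let $s_1,\dots,s_N:B\to[0,1]$ be affine functions with minimum zero, and let $\delta>0$. Suppose that any set of at most $mk$ points meets the cap $D_i=\{\lambda\in B\mid s_i(\lambda)\leqslant\delta\}$ for at most $N/2$ indices $i$. Then*

$$\Delta_k\geqslant c\min\{\delta,N^{-\beta}\}.$$

*Proof.* Choose $\lambda_i\in B$ with $s_i(\lambda_i)=0$. For $a\in\Pi_N$, set

$$t_a[\lambda]=\Big(\sum_ia_is_i(\lambda);\ a_1\lambda-\frac{\lambda_1}N,\ \dots,\ a_N\lambda-\frac{\lambda_N}N\Big)\in R^{1+mN},$$

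and let $S=\{t_a\mid a\in\Pi_N\}^\square$. For $t\in S$ and $\lambda\in B$, we have $\|t[\lambda]\|_q\leqslant Q$, where $Q=1+2\max_{\mu\in B}\|\mu\|_1$. Moreover,

$$\frac1N\sum_it_{e_i}[\lambda_i]=0.\tag{5}$$

Let $f=(f_0;f_1,\dots,f_N)$ be a convex combination of $k$ points $t[\mu]$ with $t\in S$ and $\mu\in B$. Write each $\mu$ as a convex combination of points of $B_1,\dots,B_r$. Since $r\leqslant m$, Lemma 3 gives

$$f=\sum_{j=1}^{mk}p_jt_{a^j}[\mu_j],\qquad p\in\Pi_{mk},\quad a^j\in\Pi_N,\quad\mu_j\in B.$$

Let $I$ be the set of indices $i$ such that $D_i$ contains no $\mu_j$. It has at least $N/2$ elements. With $b_i=\sum_jp_ja_i^j$, we have

$$f_0\geqslant\delta\sum_{i\in I}b_i,\qquad\langle f_i,y^0\rangle=b_i-\frac1N.$$

If $\sum_{i\in I}b_i\geqslant1/4$, then $\|f\|_q\geqslant\delta/4$. Otherwise, Hölder's inequality gives

$$\frac14\leqslant\sum_{i\in I}\Big(\frac1N-b_i\Big)\leqslant\|y^0\|_\infty\sum_{i=1}^N\|f_i\|_1\leqslant\|y^0\|_\infty(mN)^\beta\|f\|_q.$$

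In both cases $\|f\|_q\geqslant c\min\{\delta,N^{-\beta}\}$.

Transfer $S$ to $X$ by $J/(2Q)$, with $J$ from (A), and use the result as a constant cost set. Let $K$ be the unit ball and $x=0$, so that $\sigma_x$ is the norm of $X'$. The problem is normalized, $\varphi(0)=0$ by (5), and $\varphi_k(0)\geqslant c\min\{\delta,N^{-\beta}\}$. □

To find suitable caps for an arbitrary cone, we recall two facts; see [13, Sections 8.1 and 10.1–10.3]. The first is the Haussler–Welzl $\varepsilon$-net theorem combined with linear programming duality. The second follows from Helly's theorem.

**PROPOSITION 1.** *Let $\mathcal D$ be a finite nonempty family of nonempty intersections of $B$ with closed half-spaces.*

(i) *Let $\tau$ be the least size of a set meeting all members of $\mathcal D$. Let $\tau^*$ be the largest sum of nonnegative weights on $\mathcal D$ such that the members containing any one point have total weight at most $1$. Then $\tau\leqslant c\,\tau^*\ln(2\tau^*)$, where $c$ depends only on $m$.*

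(ii) *If the members of $\mathcal D$ have a common point, the lexicographic minimum of their intersection is that of the intersection of at most $m$ of them.*

**THEOREM 2.** *Let* (A) *hold. For every proper cone $C$ there are constants $c_1,c_2,c_3$ such that, for all $k\geqslant1$ and $M=\lceil c_1k\ln(2k)\rceil$,*

$$c_2\min\{\delta_M,M^{-\beta}\}\leqslant\Delta_k\leqslant c_3\min\{\delta_k,k^{-\beta}\}.\tag{6}$$

*Proof.* We begin with the upper bound. Consider a normalized problem and a finite convex combination $f=\sum_sp_st_s[\lambda_s]$ of points of $F_1(x)$.

Let $\mu_1,\dots,\mu_k$ attain $\delta_k$. Choose convex combinations $\lambda_s'=\sum_ja_{sj}\mu_j$ with $|\lambda_s-\lambda_s'|\leqslant\delta_k$. By convexity of $T(x)$,

$$f'=\sum_sp_st_s[\lambda_s']=\sum_{j=1}^k\Big(\sum_sp_sa_{sj}t_s\Big)[\mu_j]\in F_k(x).$$

Since $\operatorname{conv}(B\cup-B)$ is a neighborhood of zero, $\|t_s[\xi]\|\leqslant c|\xi|$ for all $\xi\in R^m$. Hence $\|f-f'\|\leqslant c\delta_k$.

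Alternatively, following Maurey [16], let $\xi_1,\dots,\xi_k$ be independent and equal to $t_s[\lambda_s]$ with probability $p_s$. Their average lies in $F_k(x)$. Symmetrization and (A) give

$$\mathbb E\Big\|\frac1k\sum_j\xi_j-f\Big\|\leqslant\frac2k\,\mathbb E\Big\|\sum_j\varepsilon_j\xi_j\Big\|\leqslant2\kappa k^{-\beta}.$$

Thus $\operatorname{conv}F_1(x)$ lies in the sum of $F_k(x)$ and the closed ball of radius $c_3\min\{\delta_k,k^{-\beta}\}$. This sum is weakly\* compact, so it contains $F(x)$. Since $\sigma_x$ is 1-Lipschitz, the upper bound follows.

For the lower bound, we may assume that $\delta_M>0$. For unit vectors $u\in R^m$, put

$$s_u(\lambda)=\frac{\max_{\mu\in B}\langle u,\mu-\lambda\rangle}{\operatorname{diam}B},\qquad\delta=\frac{\delta_M}{2\operatorname{diam}B},\qquad D_u=\{\lambda\in B\mid s_u(\lambda)\leqslant\delta\}.$$

No set of at most $M$ points of $B$ meets all these caps. Otherwise, comparison of support functions would place its convex hull within Hausdorff distance $\delta_M/2$ of $B$. The $M$-tuples missing a given cap form an open subset of the compact set $B^M$. Hence some finite family $\mathcal D$ of these caps has $\tau>M$.

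If $c_1$ is large enough, Proposition 1(i) gives $\tau^*\geqslant8mk$. Normalizing the weights, we obtain a random cap that contains any given point with probability at most $\rho=1/(8mk)$. Draw $M$ such caps independently.

For a nonempty set $I$ of at most $m$ indices, let $v_I$ be the lexicographic minimum of the intersection of the corresponding caps, if it is nonempty. Condition on these caps. By Chernoff's inequality, the probability that $v_I$ lies in at least $2\rho M$ of the remaining caps is at most $\exp(-\rho M/3)$. There are at most $M^m$ sets $I$. For $c_1$ large enough, depending only on $m$, we have for all $k$

$$M^m\exp(-\rho M/3)<1,\qquad m\leqslant2\rho M.$$

So there is an outcome in which every $v_I$ lies in at most $4\rho M$ caps. Applying Proposition 1(ii) to the caps containing a given point, we see that every point of $B$ lies in at most $4\rho M=M/(2mk)$ caps. Lemma 4 with $N=M$ now gives the lower bound. □

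For the Lorentz and semidefinite cones the logarithm can be removed.

**THEOREM 3.** *Let* (A) *hold. Suppose that $E$ is a compact $C^2$ submanifold without boundary, of dimension $d\geqslant1$, contained in a Euclidean sphere. Then, for all $k\geqslant1$,*

$$c_2k^{-\max\{2/d,\,\beta\}}\leqslant\Delta_k\leqslant c_3k^{-\max\{2/d,\,\beta\}}.$$

*Proof.* Cover $E$ by the images of finitely many $C^2$ mappings $[0,1]^d\to E$. Piecewise affine interpolation on a grid of mesh $1/L$ has error $O(L^{-2})$. Hence the convex hull of $O(L^d)$ points of $E$ is within $O(L^{-2})$ of every point of $E$, and so of every point of $B$. Thus $\delta_k\leqslant ck^{-2/d}$, and (6) gives the upper bound.

Let the sphere have center $z$ and radius $\varrho$. Using a grid in one chart, choose $N=2mk$ points $\lambda_i\in E$ at mutual distances at least $h=ck^{-1/d}$. Set

$$s_i(\lambda)=\frac{\varrho^2-\langle\lambda_i-z,\lambda-z\rangle}{2\varrho^2}.$$

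On $B$ we have $|\lambda-z|\leqslant\varrho$. Hence $0\leqslant s_i\leqslant1$, $s_i(\lambda_i)=0$ and $|\lambda-\lambda_i|^2\leqslant4\varrho^2s_i(\lambda)$. For $\delta=h^2/(36\varrho^2)$, the cap $D_i$ lies within distance $h/3$ of $\lambda_i$. The caps are therefore disjoint, and Lemma 4 gives the lower bound. □

Theorem 3 applies with $d=m-2$ to the Lorentz cone $\{y\mid y_1\geqslant|(y_2,\dots,y_m)|\}$, where $m\geqslant3$ and $y^0=e_1$. It applies with $d=s-1$ to the cone of real positive semidefinite $s\times s$ matrices, where $s\geqslant2$ and $y^0$ is the identity, since then $E=\{vv^\top\mid|v|=1\}$.

In an infinite-dimensional Hilbert space, the Lorentz cone thus gives the orders $k^{-2}$, $k^{-1}$ and $k^{-2/3}$ for $m=3,4,5$, and $k^{-1/2}$ for all $m\geqslant6$. The lower bounds are attained at exact weak solutions of problems with a constant cost mapping.

**REMARK 2.** The Bronshtein–Ivanov theorem [5] gives $\delta_k=O(k^{-2/(m-2)})$ for every proper cone with $m\geqslant3$. So, under (A), the Lorentz cone has the worst order in its dimension. We do not know whether the logarithm in Theorem 2 is needed for some cones.

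## 4. Applications to Verification and to Vector Equilibria

First we consider the **verification problem**. Fix a rational polyhedral proper cone $C$ and a positive integer $k$. An instance consists of a rational polyhedron $K\subseteq R^n$ given by inequalities, a rational point $x\in K$, and a list of rational matrices whose convex hull is a rectangular set $T(x)$. The question is whether $x\in K^k$. We take $y^0$ rational.

Linear programs with a single parameter in the constraint matrix are known to be hard; see [3, 4]. The next lemma is a variant of Matsui's construction [14]. We include a proof because we need its last assertion. Recall that the NP-complete problem PARTITION asks, for positive integers $n_1,\dots,n_L$, whether $\sum_in_i(2b_i-1)=0$ for some $b\in\{0,1\}^L$.

**LEMMA 5.** *From an instance of* PARTITION *one can construct, in polynomial time, rational affine vector functions $\Phi_1,\dots,\Phi_N$ of one real variable with the following properties. The mapping $\Phi(a,\theta)=\sum_ia_i\Phi_i(\theta)$ has a zero on $\Pi_N\times[0,1]$ if and only if the instance is solvable. For every instance, $0$ is the midpoint of two values of $\Phi$ on this set.*

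*Proof.* Take variables $\theta,b_i,w_{ij},v_{ij}\in[0,1]$, where $i<j$ in the double indices. Put

$$\alpha=\sum_i8^{-i}b_i,\qquad\gamma=\sum_i8^{-2i}b_i+2\sum_{i<j}8^{-i-j}w_{ij},$$

and consider the system

$$w_{ij}-v_{ij}=b_i+b_j-1,\qquad\theta=\alpha,\qquad\theta\alpha=\gamma,\qquad\sum_in_i(2b_i-1)=0.\tag{7}$$

The first equations imply $b_ib_j-w_{ij}\leqslant\min\{b_i,1-b_i\}\leqslant2b_i(1-b_i)$. Hence

$$\gamma-\alpha^2=\sum_i8^{-2i}b_i(1-b_i)-2\sum_{i<j}8^{-i-j}(b_ib_j-w_{ij})\geqslant\frac37\sum_i8^{-2i}b_i(1-b_i).$$

So $b$ is binary in every solution of (7). Conversely, for binary $b$, the choice $w_{ij}=b_ib_j$, $v_{ij}=(1-b_i)(1-b_j)$, $\theta=\alpha$ satisfies all the equations except possibly the last. The choices $b=0$ and $b=\mathbf1$ give opposite residuals.

There are $D=L^2$ variables other than $\theta$. Write the $l$th of them as $Da_l$, where $a\in\Pi_{2D}$, and add the equations $D(a_l+a_{D+l})=1$ for $l\leqslant D$. Let $\Phi$ be the residual vector of the resulting system. It is affine in $a$ and in $\theta$ separately, so we may take $N=2D$ and $\Phi_i=\Phi(e_i,\cdot)$. □

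**THEOREM 4.** *If $k\geqslant\nu(C)$, the verification problem is solvable in polynomial time. If $k<\nu(C)$, it is NP-hard, even when $K$ is a subspace and $x$ is known to be a $(k+1)$-solution.*

*Proof.* Let $k\geqslant\nu(C)$. By Theorem 1, we have to decide whether $-F(x)$ meets the normal cone of $K$ at $x$. The set $F(x)$ is the convex hull of the points $t[\lambda]$, with $t$ in the given list and $\lambda\in E$. So this is a linear feasibility problem.

Let $k<\nu(C)=\operatorname{card}E_1$. The direct sum decomposition shows that $B_1$ is a face of $B$. Choose an edge $[\lambda',\lambda'']$ of $B_1$ and $k-1$ further vertices $\lambda_1,\dots,\lambda_{k-1}\in E_1$. Take rational affine functions $s_0,\dots,s_{k-1}\geqslant0$ on $B$ whose zero sets are this edge and these vertices, respectively. Take also a rational affine function $\theta$ with $\theta(\lambda')=0$ and $\theta(\lambda'')=1$. With $\Phi_i$ from Lemma 5, set

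$$\begin{aligned}\psi_i(\lambda)&=\big(\Phi_i(\theta(\lambda)),\ -\tfrac1k\mathbf1,\ s_0(\lambda)\big),&&1\leqslant i\leqslant N,\\\psi_{N+l}(\lambda)&=\big(0,\ e_l-\tfrac1k\mathbf1,\ s_l(\lambda)\big),&&1\leqslant l<k,\end{aligned}$$

where the middle block lies in $R^{k-1}$. For $a\in\Pi_{N+k-1}$, let

$$t_a[\lambda]=\Big(\sum_ia_i\psi_i(\lambda);\ a_1\lambda,\dots,a_{N+k-1}\lambda\Big).$$

Put $x=0$ and $T(0)=\{t_a\}^\square$. By Lemma 3, $T(0)$ is the convex hull of the $(N+k-1)^r$ gluings of the operators $t_{e_i}$. This list has polynomial size, since $r$ is fixed. Let $K$ be the subspace on which the coordinates corresponding to the blocks $a_i\lambda$ vanish. Then $\sigma_0(f)=0$ means that the $\psi$-part of $f$ is zero.

For $t\in T(0)$, the last coordinate of the $\psi$-part of $t[\lambda]$ is nonnegative on $B$ and positive outside $B_1$. By Lemma 1, therefore, $0\in K^k$ if and only if

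$$\sum_{j=1}^kp_j\sum_ia_i^j\psi_i(\mu_j)=0\tag{8}$$

for some $p\in\Pi_k$, $a^j\in\Pi_{N+k-1}$ and $\mu_j\in B_1$.

The last coordinate of (8) leaves $k$ possibilities for a term with $p_j>0$. Either $\mu_j\in[\lambda',\lambda'']$ and $a^j$ is supported on the first $N$ indices, or $\mu_j=\lambda_l$ and $a^j=e_{N+l}$ for some $l<k$. The middle block forces each possibility to have total weight $1/k$, so each occurs exactly once. The first block then gives a zero of $\Phi$ on $\Pi_N\times[0,1]$.

Conversely, a zero of $\Phi$ gives (8) with all $p_j=1/k$. So $0\in K^k$ exactly when the PARTITION instance is solvable. For every instance, using two opposite values of $\Phi$, each with weight $1/(2k)$, shows that $0\in K^{k+1}$. □

In particular, unless P = NP, strong solutions have no polynomial-time test for any rational polyhedral proper cone that is not simplicial, whatever reformulation is used.

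We turn to the **vector network equilibrium problem** of [18] and [9, Section 3], now with set-valued costs. Let $H$ be the set of nonnegative path flows meeting fixed positive demands. For $h\in H$, let $T(h)$ be a rectangular set of cost matrices $G$, where the column $G_p\in R^m$ is the cost of path $p$. A flow $h$ is in *vector equilibrium for $G$* if, for any two paths $p,p'$ with the same origin and destination,

$$G_p-G_{p'}\in\operatorname{int}C\ \Longrightarrow\ h_p=0.$$

For single-valued costs and the orthant, [9, Theorem 3] shows that the following condition is sufficient for equilibrium:

$$\exists f\in F(h):\quad\langle f,h'-h\rangle\geqslant0\quad\forall h'\in H.\tag{9}$$

**THEOREM 5.**

(i) *If $C$ is simplicial, every solution $h$ of* (9) *is in vector equilibrium for some $G\in T(h)$.*

(ii) *If $C$ is not simplicial, there are a network of parallel arcs $0,\dots,L$ and a constant rectangular cost set, with all arc costs in $\operatorname{int}C$, such that every feasible flow solves* (9), *while no flow with $h_0>0$ is in vector equilibrium for any matrix in this set.*

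*Proof.* (i) By Lemma 1 and Theorem 1, $h$ is a strong solution with some $G\in T(h)$. We argue as in [18]. If $G_p-G_{p'}\in\operatorname{int}C$ and $h_p>0$, moving this flow from $p$ to $p'$ gives $h'\in H$ with $G(h'-h)\in-\operatorname{int}C$, a contradiction.

(ii) Apply Theorem 1(ii) with $K=X=R^2$ and $k=1$, and let $S$ be the resulting cost set. For each $t\in S$, there is $z\in R^2$ with $tz\in-\operatorname{int}C$. This condition is open in $t$ and $S$ is compact, so finitely many vectors $z_1,\dots,z_L$ suffice. Enlarge the list so that it spans $R^2$, and put $z_0=0$.

For $t\in S$, define a cost matrix by $G_p=\omega y^0+tz_p$, $p=0,\dots,L$. Choose $\omega$ so large that all these vectors lie in $\operatorname{int}C$. Since $G[\lambda]=(\omega+\langle t[\lambda],z_p\rangle)_p$ is an injective affine function of $t[\lambda]$, these matrices form a rectangular set.

Zero is a convex combination of values $t[\lambda]$, so $\omega\mathbf1\in F(h)$ for every $h$. This functional is constant on $H$, and (9) follows. On the other hand, for every matrix in the set there is an arc $p$ with $G_0-G_p=-tz_p\in\operatorname{int}C$. Hence no flow with $h_0>0$ is in equilibrium. □

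## References

1. Albiac, F. and Kalton, N.J. (2006), *Topics in Banach Space Theory*, Springer, New York.
2. Bertsimas, D. and Caramanis, C. (2010), Finite adaptability in multistage linear optimization, *IEEE Trans. Automatic Control* 55, 2751–2766.
3. Boveroux, L., Carvalho, M., Lodi, A. and Louveaux, Q. (2026), On the complexity of linear programs with parametric constraint matrices, arXiv:2610.20422.
4. Bresler, G., Guo, C. and Polyanskiy, Y. (2022), Linear programs with polynomial coefficients and applications to 1D cellular automata, arXiv:2204.06357.
5. Bronshtein, E.M. and Ivanov, L.D. (1975), The approximation of convex sets by polyhedra, *Siberian Mathematical J.* 16, 852–853.
6. Hanasusanto, G.A., Kuhn, D. and Wiesemann, W. (2015), K-adaptability in two-stage robust binary programming, *Operations Research* 63, 877–891.
7. Hiriart-Urruty, J.-B. and Lemaréchal, C. (2001), *Fundamentals of Convex Analysis*, Springer, Berlin.
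8. Kneser, H. (1952), Sur un théorème fondamental de la théorie des jeux, *C.R. Acad. Sci. Paris* 234, 2418–2420.
9. Konnov, I.V. (2005), A scalarization approach for vector variational inequalities with applications, *J. Global Optimization* 32, 517–527.
10. Kurtz, J. (2024), Bounding the optimal number of policies for robust K-adaptability, arXiv:2409.12630.
11. Li, J. and He, Z.-Q. (2005), Gap functions and existence of solutions to generalized vector variational inequalities, *Applied Mathematics Letters* 18, 989–1000.
12. Loewy, R. and Schneider, H. (1975), Indecomposable cones, *Linear Algebra and its Applications* 11, 235–245.
13. Matoušek, J. (2002), *Lectures on Discrete Geometry*, Springer, New York.
14. Matsui, T. (1996), NP-hardness of linear multiplicative programming and related problems, *J. Global Optimization* 9, 113–119.
15. Oxley, J. (2011), *Matroid Theory*, 2nd ed., Oxford University Press, Oxford.
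16. Pisier, G. (1981), Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. V, École Polytechnique, Palaiseau.
17. Rockafellar, R.T. (1970), *Convex Analysis*, Princeton University Press, Princeton.
18. Yang, X.Q. and Goh, C.J. (1997), On vector variational inequalities: application to vector equilibria, *J. Optimization Theory and Applications* 95, 431–443.
19. Yang, X.Q. and Yao, J.-C. (2002), Gap functions and existence of solutions to set-valued vector variational inequalities, *J. Optimization Theory and Applications* 115, 407–417.
20. Zhao, Y., Xia, Z. and Wang, M. (2007), Gap functions and existence results for generalized vector variational inequalities, *J. Mathematical Inequalities* 1, doi:10.7153/jmi-01-14.
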